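# Minimax testing and estimation for circular convolution with replicates and unknown error density

Claude

*Autonomous unpublished manuscript*

**Abstract.** A circular random variable is measured twice, with independent additive errors whose common density is unknown and need not be symmetric. We study the cost of not knowing this density in three problems: testing uniformity, estimating the quadratic functional, and estimating the density of interest. We first prove a stability inequality with an absolute constant. It identifies the density of interest up to rotation, even if its Fourier coefficients vanish. For Sobolev smoothness $s$ and degree of ill-posedness $p$, the minimax risk of density estimation is $n^{-2s/(2s+4p)}$ up to a factor $\log^2 n$. The rate $n^{-2s/(2s+2p+1)}$ for a known error density is therefore never attainable. The quadratic functional can be estimated at the known-error rate if and only if $s\ge p-1/4$, which adds a second elbow to the classical one at $s=p+1/4$. The radius of testing does not change. For $s\ge p$, the three problems need exactly one, two and three measurements per unit to reach their known-error rates.

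*Keywords:* circular data, deconvolution, repeated measurements, quadratic functionals, goodness-of-fit

## 1 Introduction

**The statistical model.** Let $X$ be a random point of the circle $[0,1)$ with density $f$. It is measured twice,
$$Y=X+\varepsilon \bmod 1,\qquad Y'=X+\varepsilon' \bmod 1,$$
where $X,\varepsilon,\varepsilon'$ are independent and both errors have density $\varphi$. We observe $n\ge4$ independent copies of $(Y,Y')$. Neither $f$ nor $\varphi$ is known, and no sample of errors is available. We ask which inferences on $f$ can still be made as accurately as if $\varphi$ were known.

**Related literature.** For known $\varphi$, Schluttenhofer and Johannes (2020) found the minimax radius for testing uniformity and the minimax risk for the quadratic functional. Butucea (2007) treats both problems on the real line. Johannes and Schwarz (2013) give minimax rates for circular density estimation when $\varphi$ is unknown but can be sampled directly. In the ordinary smooth case an error sample of size $n$ restores the known-error rate. Kroll (2019) studies quadratic functionals in the corresponding Gaussian sequence model.

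Identification from replicates goes back to Kotlarski (1967), and to Prakasa Rao (1968) on abelian groups. Both require characteristic functions without zeros. Evdokimov and White (2012) relax this on the real line by an argument based on differentiating characteristic functions, which is not available on the circle.

On the real line, Delaigle, Hall and Meister (2008) show that for symmetric errors two measurements give the known-error rate once the target is smooth enough. Without symmetry, Li and Vuong (1998) and Comte and Kappus (2015) obtain upper bounds for targets whose characteristic function has no zeros. Capitao-Miniconi, Gassiat and Lehéricy (2024) allow essentially arbitrary errors and obtain logarithmic rates. We know of no minimax result for replicates on the circle, or for a quadratic functional under replicates.

**Density and quadratic functional estimation.** Let $e_j(x)=\exp(2\pi\mathrm ijx)$, let $f_j=\int f\bar e_j$, and let $\mathcal D$ be the set of square-integrable densities. Fix $R>0$, $d\ge1$ and positive non-increasing sequences $a,b$ with $a_1=b_0=b_1=1$, and put $b_{-j}=b_j$. We assume that $f$ and $\varphi$ belong to
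$$\mathcal E=\Big\{f\in\mathcal D:\ 2\sum_{j\ge1}a_j^{-2}|f_j|^2\le R^2\Big\},\qquad \mathcal N=\Big\{\varphi\in\mathcal D:\ \|\varphi\|_\infty\le d,\ \ \frac{b_j}d\le|\varphi_j|\le db_j\ \text{ for all }j\Big\}.$$
Rotating $f$ and $\varphi$ in opposite directions does not change the law of the data. The loss for the density is therefore
$$\operatorname{dist}(\tilde f,f)=\min_\theta\|\tilde f-f(\cdot+\theta)\|_2 .$$
The functional $\mathrm q^2(f)=\|f-1\|_2^2$ is rotation invariant. The minimax risks are
$$r^2_{\rm den}=\inf_{\tilde f}\sup_{\mathcal E\times\mathcal N}\mathbb E\operatorname{dist}^2(\tilde f,f),\qquad r^2_{\rm qf}=\inf_{\tilde{\mathrm q}^2}\sup_{\mathcal E\times\mathcal N}\mathbb E\big(\tilde{\mathrm q}^2-\mathrm q^2(f)\big)^2 .$$

**The testing task.** We test $f=1$ against $f\in\mathcal E$, $\mathrm q^2(f)\ge\rho^2$, with $\varphi\in\mathcal N$ a nuisance parameter under both hypotheses. The risk of a test is the sum of its two maximal error probabilities. We call $\rho_n^2$ a minimax radius of testing if the following holds for each $\alpha\in(0,1)$, with suitable constants $\underline A_\alpha,\overline A_\alpha>0$ and all large $n$. Some test has risk at most $\alpha$ at $\rho=\overline A_\alpha\rho_n$, and every test has risk at least $1-\alpha$ at $\rho=\underline A_\alpha\rho_n$.

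**Methodology.** With $e_{lm}(y,y')=e_l(y)e_m(-y')$, the density of $(Y,Y')$ is
$$\psi=\sum_{l,m\in\mathbb Z}\psi_{lm}e_{lm},\qquad \psi_{lm}=\mathbb E\,e_l(-Y)e_m(Y')=f_{l-m}\varphi_l\bar\varphi_m. \tag{1.1}$$
The diagonal $l=m$ determines the moduli $|\varphi_l|$. Split the sample into two halves, each of size at least $n/3$. Let $\hat\beta_l^2$ be the larger of $b_l^2/d^2$ and the mean of $\cos(2\pi l(Y-Y'))$ over the first half. That mean is unbiased for $|\varphi_l|^2$ and has variance at most $3/n$. Hence $\gamma_l=|\varphi_l|^2/\hat\beta_l^2$ satisfies
$$\mathbb E(\gamma_l-1)^2\le 3d^4/(nb_l^4). \tag{1.2}$$

The phases $\varphi_l/|\varphi_l|$ are the real difficulty. If $f$ is uniform the data carry no information on them, so we estimate $f$ without requiring that they be estimated well. For $k\in\mathbb N$ put
$$I=\{-3k,\dots,3k\},\qquad \mathcal J=\{(l,m)\in I^2:1\le l-m\le k\}.$$
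For $x\in\mathbb C^k$ and $u\in\mathbb C^I$ with all $|u_l|=1$, define
$$A(u,x)=(x_{l-m}u_l\bar u_m)_{(l,m)\in\mathcal J},\qquad \langle A,A'\rangle=\frac1k\operatorname{Re}\sum_{\mathcal J}A_{lm}\overline{A'_{lm}},\qquad \|A\|^2=\langle A,A\rangle .$$
Let $\sigma_k^2=1/(nb_{3k}^4)$, and let $\mathcal S$ be a maximal $\sigma_k$-separated subset of $\{A(u,x):|x|\le R\}$. Let $\hat\psi_{lm}$ be the empirical version of $\psi_{lm}$ on the second half, and put $\hat A_{lm}=\hat\psi_{lm}/(\hat\beta_l\hat\beta_m)$. If $A(\tilde u,\tilde x)$ is a point of $\mathcal S$ closest to $\hat A$, our density estimator is
$$\hat f_k=1+2\operatorname{Re}\sum_{j=1}^k\tilde x_je_j . \tag{1.3}$$

For the other two problems we reweight the U-statistic of Schluttenhofer and Johannes (2020). For symmetric weights $\omega$, let $S_k(\omega)$ be the mean of $\sum_{0<|j|\le k}\omega_je_j(Y_i-Y_{i'})$ over all pairs $i\ne i'$ in the second half. We set
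$$\hat{\mathrm q}_k^2=S_k(\hat\beta^{-2}),\qquad \Delta_{\alpha,k}=\mathbb 1\{S_k(b^{-2})\ge C_\alpha\nu_k^2\},\qquad \nu_k^4=\frac1{n^2}\sum_{0<|j|\le k}b_j^{-4}. \tag{1.4}$$

**Minimax results.** Let $a_j=j^{-s}$ and $b_j=j^{-p}$ with $s,p>1/2$, and let $d$ exceed a constant depending on $p$. Theorems 4.2 and 5.3 give the last column of the following table.

| problem | known $\varphi$ | unknown $\varphi$, two measurements |
|---|---|---|
| radius of testing | $n^{-4s/(4s+4p+1)}$ | the same |
| quadratic functional, $s\ge p-\frac14$ | $n^{-1}\vee n^{-8s/(4s+4p+1)}$ | the same |
| quadratic functional, $s<p-\frac14$ | $n^{-8s/(4s+4p+1)}$ | slower by a power of $n$ |
| density | $n^{-2s/(2s+2p+1)}$ | $n^{-2s/(2s+4p)}$, up to $\log^2n$ |

Since $4p>2p+1$, no amount of smoothness restores the known-error rate for the density. The least favourable densities we construct are close to uniform. On the real line a characteristic function is close to one near the origin, and this ties neighbouring frequencies of $\varphi$ together. A nearly uniform circular density provides no such tie.

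We do not determine the logarithmic factor in the last row or the exact exponent in the third row. The estimator (1.3) is not claimed to be computationally efficient.

**Outline of the paper.** Sections 2 and 3 contain the upper bounds, and Sections 4 and 5 the lower bounds. Auxiliary results are proved in the appendix. The constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $R$, $d$ and, where these occur, $s$ and $p$.

## 2 Upper bound for the density estimation risk

The first result shows that $A(u,x)$ determines $x$ up to rotation in a Lipschitz way. It makes no assumption on the size or the support of $x$.

**Proposition 2.1 (Stability).** *For all $k$, $u,u'$ and $x,x'$,*
$$\min_\theta\sum_{j=1}^k|x_je_j(\theta)-x_j'|^2\le27\,\|A(u,x)-A(u',x')\|^2 .$$

On a finite group such a bound follows from Parseval's identity, much as in linearity testing (Bellare et al., 1996). On an interval, a plain cut-off would add an error of order $j/k$ at frequency $j$. We avoid this by periodising with a period that depends on the arrays.

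*Proof of Proposition 2.1.* **Reduction step.** Put $z_l=u_l\bar u_l'$, and choose $|c_j|=1$ with $x_j'\bar x_j=|x_jx_j'|c_j$. For $|\zeta|=|\zeta'|=1$ we have
$$|x_j\zeta-x_j'\zeta'|^2=(|x_j|-|x_j'|)^2+|x_jx_j'|\,|\zeta-c_j\zeta'|^2. \tag{2.1}$$
The entry $(m+j,m)$ of $A(u,x)-A(u',x')$ has modulus $|x_jz_{m+j}-x_j'z_m|$. With $\epsilon_j^2=\sum_{m,\,m+j\in I}|z_{m+j}-c_jz_m|^2$, it follows that
$$\|A(u,x)-A(u',x')\|^2\ge\sum_{j=1}^k\Big((|x_j|-|x_j'|)^2+|x_jx_j'|\,\epsilon_j^2/k\Big).$$
By (2.1) with $\zeta=e_j(\theta)$ and $\zeta'=1$, it suffices to find a probability measure $\mu$ such that
$$\int|e_j(\theta)-c_j|^2\,\mu(d\theta)\le27\epsilon_j^2/k\qquad\text{for all }j\le k. \tag{2.2}$$

**Choice of the period.** Let $j_0\le k$ minimise $\epsilon_j/j$. Put $N=\lceil k/j_0\rceil$, $T=Nj_0$ and $\eta=c_{j_0}^N$, so that $k\le T<2k$. Telescoping in steps of length $j_0$ gives, for every $j\le k$,
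$$\Big(\sum_{m,\,m+T\in I}|z_{m+T}-\eta z_m|^2\Big)^{1/2}\le N\epsilon_{j_0}\le\frac Tj\,\epsilon_j. \tag{2.3}$$

**Periodisation.** The weights $\Lambda_m=(1-|m|/T)_+$ satisfy $\sum_{i\in\mathbb Z}\Lambda_{m+iT}=1$. Define
$$v_m=\sum_{i\in\mathbb Z}\eta^{-i}\Lambda_{m+iT}\,z_{m+iT},\qquad m\in\mathbb Z .$$
Then $v_{m+T}=\eta v_m$. From now on $m$ runs over $-T,\dots,-1$. There $|v_m|\ge|1-2|m|/T|$, so
$$\sum_m|v_m|^2\ge\frac{T^2+2}{3T}\ge\frac k3 .$$
Since the weights sum to one, $v_{m+j}-c_jv_m$ equals
$$\sum_i\eta^{-i}\Lambda_{m+j+iT}\,(z_{m+j+iT}-c_jz_{m+iT})+c_j\sum_i(\Lambda_{m+j+iT}-\Lambda_{m+iT})(\eta^{-i}z_{m+iT}-z_m).$$
Only terms with $-T-j<m+iT<T$ are non-zero, so all indices that occur lie in $I$.

By Jensen's inequality the first sum has $\ell^2$-norm in $m$ at most $\epsilon_j$. In the second sum only $i=\pm1$ contribute, and the weights differ by at most $j/T$. By (2.3), each of these two terms has norm at most $\epsilon_j$. Hence
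$$\sum_m|v_{m+j}-c_jv_m|^2\le9\epsilon_j^2 .$$

**Definition of $\mu$.** Consider the $T$ points $\theta$ with $e_T(\theta)=\eta$. The sequences $(e_m(\theta))_m$ form an orthogonal basis of the space of sequences with $v_{m+T}=\eta v_m$. Write $v_m=\sum_\theta\hat v(\theta)e_m(\theta)$, and let $\mu(\{\theta\})$ be proportional to $|\hat v(\theta)|^2$. By Parseval's identity, the integral in (2.2) equals $\sum_m|v_{m+j}-c_jv_m|^2/\sum_m|v_m|^2$. This is at most $27\epsilon_j^2/k$. ∎

**Corollary 2.2 (Identification).** *Let $\varphi_l\ne0$ for all $l$. If $(f,\varphi)$ and $(\tilde f,\tilde\varphi)$ give the same law of $(Y,Y')$, then $\tilde f$ is a rotation of $f$.*

*Proof of Corollary 2.2.* The diagonal of (1.1) gives $|\varphi_l|=|\tilde\varphi_l|$. Divide (1.1) by $|\varphi_l\varphi_m|$ and apply Proposition 2.1. The sets $\{\theta:f_je_j(\theta)=\tilde f_j\text{ for }1\le j\le k\}$ are then non-empty. They are compact and decrease in $k$, so they have a common point. ∎

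The risk bound follows from the classical analysis of estimators on nets (Birgé, 1983). The required local entropy bound is Lemma A.1.

**Theorem 2.3 (Upper bound for the density estimation risk).** *For $k^3\le n$, the estimator (1.3) satisfies*
$$\sup_{\mathcal E\times\mathcal N}\mathbb E\operatorname{dist}^2(\hat f_k,f)\le C\Big(a_k^2\vee\frac1{nb_{3k}^4}\Big).$$

*Proof of Theorem 2.3.* Write $\sigma=\sigma_k$ and $\tilde A=A(\tilde u,\tilde x)$. Let $A^*=A(u,x)$ with $u_l=\varphi_l/|\varphi_l|$ and $x_j=f_j$. By Proposition 2.1,
$$\operatorname{dist}^2(\hat f_k,f)\le54\|\tilde A-A^*\|^2+R^2a_k^2 .$$
Choose $A^\circ\in\mathcal S$ with $\|A^\circ-A^*\|\le\sigma$, and put $D=\|\tilde A-A^\circ\|$. It suffices to show that $\mathbb ED^2\le C\sigma^2$.

**The moduli.** Given the first half of the sample, $\hat A$ has mean $A^\dagger$, where $A^\dagger_{lm}=\sqrt{\gamma_l\gamma_m}\,A^*_{lm}$. We have $|\sqrt{\gamma_l\gamma_m}-1|\le|\gamma_l-1|\vee|\gamma_m-1|$ and $\|A^*\|^2\le3R^2$. Thus (1.2) gives $\mathbb E\|A^\dagger-A^\circ\|^2\le C\sigma^2$.

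**The noise.** Condition on the first half and put $W=\hat A-A^\dagger$. For fixed $H$ with $\|H\|=1$, the variable $\langle W,H\rangle$ is the centred empirical mean of
$$h=\frac1k\operatorname{Re}\sum_{\mathcal J}\frac{H_{lm}e_{lm}}{\hat\beta_l\hat\beta_m}.$$
Since $\psi\le d^2$, Parseval's identity gives $\mathbb Eh^2(Y,Y')\le d^6/(kb_{3k}^4)$. Since $|\mathcal J|\le6k^2$, the Cauchy–Schwarz inequality gives $|h|\le d^2\sqrt{6k}/b_{3k}^2$. For $t\ge1$, Bernstein's inequality and $k^3\le n$ yield
$$\mathbb P\big(\langle W,H\rangle>t\sigma/4\big)\le\exp\big(-c\,(kt^2\wedge t\sqrt{n/k})\big)\le e^{-ckt}.$$

**Peeling.** From $\|\hat A-\tilde A\|\le\|\hat A-A^\circ\|$ we obtain
$$D^2\le2D\|A^\dagger-A^\circ\|+2\langle W,\tilde A-A^\circ\rangle .$$
So $D>4\|A^\dagger-A^\circ\|$ implies $\langle W,(\tilde A-A^\circ)/D\rangle>D/4$. By Lemma A.1 and a union bound, for $i\ge0$,
$$\mathbb P\big(2^i\sigma<D\le2^{i+1}\sigma,\ D>4\|A^\dagger-A^\circ\|\big)\le1\wedge\big((210\cdot2^i)^{50}e^{-c2^i}\big)^k .$$
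Multiplied by $4^{i+1}$, these bounds have a sum that is bounded uniformly in $k$. Hence $\mathbb ED^2\le16\,\mathbb E\|A^\dagger-A^\circ\|^2+C\sigma^2\le C\sigma^2$. ∎

For comparison, suppose that a third independent measurement $Y''$ of $X$ is available. The phases can then be estimated by the usual bispectrum recursion, for which see Bendory et al. (2018).

**Proposition 2.4 (Three measurements).** *With three measurements, for every $k$ there is an estimator whose maximal risk is at most*
$$C\Big(a_k^2\ \vee\ \frac1n\sum_{j=1}^kb_j^{-2}\ \vee\ \max_{1\le j\le k}\frac{ja_j^2}{nb_j^4}\Big).$$

*Proof of Proposition 2.4.* Let $\hat B_l$ be the empirical version of
$$B_l=\mathbb E\,e_{l+1}(-Y)e_l(Y')e_1(Y'')=\varphi_{l+1}\bar\varphi_l\bar\varphi_1 .$$
Put $\zeta_l=\hat B_l/B_l-1$, $u_l=\varphi_l/|\varphi_l|$ and $\hat u_j=\prod_{l=1}^{j-1}\exp(\mathrm i\arg\hat B_l)$. The same product with $B_l$ in place of $\hat B_l$ equals $u_j\bar u_1^j$.

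For all $\zeta\in\mathbb C$ we have $|\arg(1+\zeta)-\operatorname{Im}\zeta|\le C|\zeta|^2$. Together with $|\hat u_j-u_j\bar u_1^j|\le2$, this gives
$$\mathbb E|\hat u_j-u_j\bar u_1^j|^2\le C\,\mathbb E\Big(\Big|\sum_{l<j}\zeta_l\Big|^2+\sum_{l<j}|\zeta_l|^2\Big)\le\frac{Cj}{nb_j^4}.$$
The last step uses Parseval's identity and the bound $d^3$ on the joint density.

Let $\hat g_j$ be the empirical mean of $e_j(-Y)$, and take $\check f_j=\hat g_j\overline{\hat u_j}/\hat\beta_j$ as the $j$th coefficient for $1\le j\le k$. Then
$$|\check f_j-f_ju_1^j|\le db_j^{-1}|\hat g_j-f_j\varphi_j|+|f_j|\big(|\gamma_j-1|+|\hat u_j-u_j\bar u_1^j|\big).$$
The numbers $f_ju_1^j$ are the coefficients of a rotation of $f$. Squaring, summing and using (1.2) proves the claim. ∎

**Illustration 2.5.** Let $b_j=j^{-p}$ with $p>1/2$. The table compares Theorem 2.3 with the known-error rates of Johannes and Schwarz (2013). In both rows $k^3\le n$ for large $n$.

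| $a_j$ | order of $k$ | Theorem 2.3 | known $\varphi$ |
|---|---|---|---|
| $j^{-s}$, $s>1/2$ | $n^{1/(2s+4p)}$ | $n^{-2s/(2s+4p)}$ | $n^{-2s/(2s+2p+1)}$ |
| $e^{1-j^s}$, $s>0$ | $(\log n)^{1/s}$ | $n^{-1}(\log n)^{4p/s}$ | $n^{-1}(\log n)^{(2p+1)/s}$ |

If $a_j=j^{-s}$ and $s\ge p$, Proposition 2.4 with $k\asymp n^{1/(2s+2p+1)}$ gives the known-error rate.

## 3 Upper bounds for the quadratic functional and the radius of testing

These two problems do not involve the phases. The known-error argument therefore needs only the additional bound (1.2).

**Proposition 3.1.** *The estimator in (1.4) satisfies*
$$\sup_{\mathcal E\times\mathcal N}\mathbb E\big(\hat{\mathrm q}_k^2-\mathrm q^2(f)\big)^2\le C\Big(a_k^4\vee\nu_k^4\vee\max_{1\le j\le k}\frac{a_j^4}{nb_j^4}\Big).$$
*For suitable constants $C_\alpha$ and $\overline A_\alpha$, the test $\Delta_{\alpha,k}$ has risk at most $\alpha$ at $\rho^2=\overline A_\alpha^2(a_k^2\vee\nu_k^2)$.*

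*Proof of Proposition 3.1.* Let $0\le\omega_j\le d^2b_j^{-2}$. The statistic $S_k(\omega)$ has mean $\sum\omega_j|f_j\varphi_j|^2$, where sums run over $0<|j|\le k$. The density of $Y$ is at most $d$. By Parseval's identity, the kernel has second moment at most $d\sum\omega_j^2$, and its conditional mean given one argument has second moment at most $d\sum\omega_j^2|f_j\varphi_j|^2$. Hoeffding's variance formula gives
$$\operatorname{var}S_k(\omega)\le C\Big(\nu_k^4+\frac1n\sum|f_j|^2b_j^{-2}\Big). \tag{3.1}$$

For the estimator, put $\mathfrak m=\max_{1\le j\le k}a_j^2/b_j^2\ge1$ and condition on the first half. By (3.1) the variance is at most $C(\nu_k^4+\mathfrak m/n)$. The bias is at most $|\sum|f_j|^2(\gamma_j-1)|+R^2a_k^2$ in absolute value. By (1.2) and Minkowski's inequality, the first term has second moment at most $C\mathfrak m^2/n$. This proves the first claim.

For the test, put $\mathrm q_k^2=\sum|f_j|^2$. The statistic has variance at most $C(\nu_k^4+\nu_k^2\mathrm q_k^2)$. Its mean is zero under the null. Under the alternative its mean is at least $\mathrm q_k^2/d^2$, and $\mathrm q_k^2\ge(\overline A_\alpha^2-R^2)\nu_k^2$. Chebyshev's inequality gives the second claim if first $C_\alpha$ and then $\overline A_\alpha$ are chosen large. ∎

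**Illustration 3.2.** Let $a_j=j^{-s}$ and $b_j=j^{-p}$, so that $\nu_k^4\asymp k^{4p+1}/n^2$. The choice $k\asymp n^{2/(4s+4p+1)}$ gives the radius $n^{-4s/(4s+4p+1)}$. The choice $k\asymp n^{2/(4s+4p+1)}\wedge n^{1/(4p)}$ gives
$$r_{\rm qf}^2\le C\big(n^{-1}\vee n^{-8s/(4s+4p+1)}\vee n^{-s/p}\big). \tag{3.2}$$
The last term is at most the second exactly when $s\ge p-1/4$.

## 4 Lower bound for the density estimation risk

In this section and the next, $b_j=j^{-p}$ with $p>1/2$, and $d\ge1/\kappa$ with $\kappa=\kappa(p)$ from Lemma A.3. Let $U_1,U_2,\dots$ be independent and uniform on the complex unit circle, and put $U_{-l}=\bar U_l$. For numbers $t_l=t_{-l}\in[1,2]$ we use the random function
$$\varphi=1+\kappa\sum_{l\ne0}\sqrt{t_l}\,|l|^{-p}U_le_l. \tag{4.1}$$
By Lemma A.3 it lies in $\mathcal N$ with probability at least $7/8$, and it always satisfies $\sum_{l\ne0}|\varphi_l|^2\le1/4$. We define $\psi$ by the series (1.1) even when $f$ or $\varphi$ is not a density.

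The construction has the following interpretation. The non-zero entries of (1.1) are the edges of a graph on $\mathbb Z$ whose vertices carry random phases, as in group synchronisation (Abbe et al., 2018). Phase information on $f$ survives only in products along cycles. We choose two densities that are distinguished only by cycles containing of order $\log k$ weak edges.

**Proposition 4.1 (Lower bound for the density estimation risk).** *For all $n$ and all $k\ge32$,*
$$r_{\rm den}^2\ge\frac c{\log^2k}\Big(a_k^2\wedge\frac{k^{4p}}n\Big).$$

*Proof of Proposition 4.1.* **Construction of the hypotheses.** Let $M=\lceil\log(8k)\rceil$ and $L=4M+5$, so that $L\le k$. Let $w$ be the largest odd integer with $Lw\le k$, and put $K=Lw$. Then $K$ is odd and $k/3\le K\le k$. With $\lambda^2=c_0(a_k^2\wedge k^{4p}/n)$, define
$$f^\iota=1+2\lambda\operatorname{Re}\big(e_K+e^{\mathrm i\pi\iota/L}e_{K-w}\big),\qquad\iota=0,1 .$$
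For small $c_0$ we have $\lambda\le1/20$ and $f^0,f^1\in\mathcal E$.

For any $\theta$, the numbers $z_1=e_K(\theta)$ and $z_2=e^{\mathrm i\pi/L}e_{K-w}(\theta)$ satisfy $z_2^L=-z_1^{L-1}$. Hence $2=|z_2^L-z_1^{L-1}|\le L(|z_1-1|+|z_2-1|)$, and
$$\operatorname{dist}^2(f^0,f^1)=\min_\theta2\lambda^2\big(|z_1-1|^2+|z_2-1|^2\big)\ge4\lambda^2/L^2 .$$
Under both hypotheses draw $\varphi$ from (4.1) with $t\equiv1$, and let $\psi^\iota$ be the resulting function (1.1). By Lemma A.2 it suffices to prove
$$\|\mathbb E(\psi^0)^{\otimes n}-\mathbb E(\psi^1)^{\otimes n}\|_1\le1/2. \tag{4.2}$$
The non-constant coefficients of $\psi^\iota$ have absolute sum at most $1/4+4\lambda\|\varphi\|_2^2\le1/2$. Thus $\psi^\iota\ge1/2$, and this remains true if conjugate pairs of non-constant terms are deleted or change sign.

**A change of phases.** Call $(l,m)$ an *edge* if $|l-m|\in\{K,K-w\}$. Let $[l]\in(-K/2,K/2)$ be the residue of $l$ modulo $K$, so that $[-l]=-[l]$. For an edge, $|[l]-[m]|$ equals $0$, $w$ or $K-w$. In the last case we call the edge a *cut*. For a cut, $[l]$ and $[m]$ have opposite signs and moduli greater than $K/2-w$. For every edge, $|[l]|$ and $|[m]|$ differ by at most $w$.

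Replacing $U_l$ by $e^{\mathrm i\pi[l]/K}U_l$ preserves the law of $\varphi$. Make this replacement in $\psi^1$. Its coefficient at an edge with $l-m=K-w$ becomes
$$\lambda\varphi_l\bar\varphi_m\exp\big(\mathrm i\pi(w+[l]-[m])/K\big).$$
The exponential is $-1$ for a cut and $1$ otherwise. Edges with $l-m=w-K$ follow by conjugation, and all other coefficients are unchanged. So $\psi^1$ has the law of $\psi^0$ with the signs of all cuts reversed.

**Splitting into classes.** For $0\le r\le(w-1)/2$ let
$$V_r=\{l:\ l\equiv\pm r \bmod w,\ \ |[l]|>K/4\},$$
and let $E_r$ be the set of edges with an index in $V_r$. The two indices of an edge are congruent modulo $w$. Hence the sets $E_r$ are disjoint, and together they contain all cuts. Put
$$h_r^+=\lambda\sum_{E_r}\varphi_l\bar\varphi_me_{lm},$$
and let $h_r^-$ be the same sum with the signs of the cuts reversed. Both functions are real and have integral zero. Both indices of an edge in $E_r$ have modulus at least $K/4-w\ge K/8$. Therefore
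$$\|h_r^\pm\|_2^2\le4\lambda^2(K/8)^{-2p}\sum_{|l|\ge K/8,\ l\equiv\pm r \bmod w}|l|^{-2p}\le C\lambda^2LK^{-4p}\le Cc_0M/n. \tag{4.3}$$

**Matching of moments.** Condition on all $U_l$ with $l\notin V_r$. We claim that
$$\mathbb E(h_r^+)^{\otimes N}=\mathbb E(h_r^-)^{\otimes N}\qquad\text{for }N<M .$$
Expand both sides. It is enough to show that $\mathbb E\prod_{i=1}^NU_{l_i}\bar U_{m_i}=0$ for any $N$ edges $(l_i,m_i)\in E_r$ of which an odd number are cuts.

Say that an edge crosses the level $\tau$ if exactly one of $|[l]|,|[m]|$ exceeds $\tau$. The levels crossed by one edge form an interval of length at most $w$. The interval $[K/4,K/2-w]$ has length greater than $Mw$. It therefore contains a level $\tau$ that none of the $N$ edges crosses.

Multiply $U_l$ by $\mathrm i^{\operatorname{sign}[l]}$ for all $l\in V_r$ with $|[l]|>\tau$. This respects $U_{-l}=\bar U_l$ and preserves the conditional law. An edge that is not a cut has both indices at or below $\tau$, or both above $\tau$ with residues of the same sign. Its factor is unchanged. A cut has both indices above $\tau$ with residues of opposite signs, so its factor changes sign. The whole product thus changes sign, and its expectation is zero.

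**Bound on the distance.** Replace $h_r^+$ by $h_r^-$ for one $r$ at a time. At step $r$, the remaining terms form a density that is at least $1/2$ and does not depend on $(U_l)_{l\in V_r}$. Apply Lemma A.4 conditionally on the other phases. By (4.3), for small $c_0$ the step changes the mixture by at most $3e^{-M}\le3/(8k)$ in $L^1$. There are at most $k$ steps, which proves (4.2). ∎

Taking $k=\lfloor n^{1/(2s+4p)}\rfloor$ in Theorem 2.3 and Proposition 4.1 gives the first main result.

**Theorem 4.2 (Minimax risk of density estimation).** *Let $a_j=j^{-s}$ and $b_j=j^{-p}$ with $s,p>1/2$, and let $d\ge1/\kappa(p)$. For all large $n$,*
$$c\,n^{-2s/(2s+4p)}(\log n)^{-2}\le r_{\rm den}^2\le C\,n^{-2s/(2s+4p)} .$$

**Remark 4.3.** The lower bound holds even if all moduli $|\varphi_l|$ are known. In the super smooth case of Illustration 2.5, the choice $k=\lfloor(\frac14\log n)^{1/s}\rfloor$ shows that the upper bound is sharp up to $(\log\log n)^2$. The known-error rate is therefore unattainable there as well.

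## 5 Lower bounds for the radius of testing and the quadratic functional

Let $a_j=j^{-s}$ with $s>1/2$. If the coefficients of $f$ are real and $\varphi$ is given by (4.1), then
$$\psi=\Psi+\sum_{j\ge1}f_j\chi_j,\qquad\Psi=\sum_l|\varphi_l|^2e_{ll}\ge\tfrac34,\qquad\chi_j=\sum_{|l-m|=j}\varphi_l\bar\varphi_me_{lm}.$$
The functions $\chi_j$ are real, orthogonal and have integral zero. The Cauchy–Schwarz inequality gives $\|\chi_j\|_\infty\le C$. In each term one index has modulus at least $j/2$, so $\|\chi_j\|_2^2\le Cj^{-2p}$. Below, $\xi_j,\xi_j',\xi_j''$ are independent standard normal variables.

We first check that the second measurement does not improve on the known-error rates.

**Proposition 5.1 (First lower bound).** *The sequence $n^{-4s/(4s+4p+1)}$ is a lower bound for the radius of testing. For large $n$, $r_{\rm qf}^2\ge c\,(n^{-1}\vee n^{-8s/(4s+4p+1)})$.*

*Proof of Proposition 5.1.* Fix a realisation $\varphi\in\mathcal N$ of (4.1). Put $k=\lceil n^{2/(4s+4p+1)}\rceil$ and $\lambda^2=c_0k^{-2s-1}$, and let
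$$f=1+\lambda\sum_{k<j\le2k}\xi_j(e_j+e_{-j}).$$
Since $\lambda k\to0$, both $\|f-1\|_\infty$ and $\|\psi-\Psi\|_\infty$ tend to zero in probability. For small $c_0$, with probability tending to one, $f\in\mathcal E$ and $\mathrm q^2(f)\ge c_0k^{-2s}$. Lemma A.5 applies to $\Psi$ and $\psi-\Psi$ with $v\le Cn^2\lambda^4k^{1-4p}\le Cc_0^2$. As $c_0$ may be arbitrarily small, Lemma A.2 gives the testing bound and $r_{\rm qf}^2\ge ck^{-4s}$.

For the term $n^{-1}$, compare $f_1=c_0$ with $f_1=c_0(1+n^{-1/2})$, all higher coefficients being zero. The functionals differ by at least $4c_0^2n^{-1/2}$. Apply Lemma A.4 with $M=1$, $h_0=0$ and $h_1=c_0n^{-1/2}\chi_1$, and then Lemma A.2. ∎

Below $s=p-1/4$ there is a further obstruction. On a block of frequencies, $\varphi$ can be multiplied and $f$ divided by the same factor. This leaves the largest entries of (1.1) unchanged. The proof shows that the remaining entries do not reveal the factors.

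**Proposition 5.2 (Second lower bound).** *Let $s<p-1/4$ and*
$$x_\star=\frac{2p+1}{4s+8p^2+1}\vee\frac1{2s+3p}.$$
*Then $x_\star<2/(4s+4p+1)$. For every $x>x_\star$ there is $c_x>0$ such that $r_{\rm qf}^2\ge c_xn^{-4sx}$ for large $n$.*

*Proof of Proposition 5.2.* **Choice of the parameters.** The first term of $x_\star$ is below $2/(4s+4p+1)$ if and only if $(2p-1)(4p-1-4s)>0$. The second term is below it because $p>1/2$. The assumption $s<p-1/4$ also gives $x_\star>1/(4p)$. For $x>x_\star$, any $y$ slightly below $x\wedge(4px-1)$ satisfies
$$0<y<x,\qquad y<4px-1,\qquad(4s+4p+1)x+(2p-1)y>2. \tag{5.1}$$
Put $k=\lceil n^x\rceil$, $w=\lceil n^y\rceil$ and $\lambda^2=c_0k^{-2s-1}$. Fix an integer $M$ with $M(4px-1-y)>2x$.

**Definition of the mixtures.** For $\iota=0,1$, let $\pi_\iota$ give mass $2^{1-M}\binom Mi$ to the point $1+i/M$ for each $0\le i\le M$ with $i\equiv\iota\bmod2$. Integration against $\pi_0-\pi_1$ is a multiple of an $M$th finite difference. The two laws therefore have the same moments of order less than $M$, but different values of $\int t^{-1}\pi_\iota(dt)$.

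Take $\lfloor k/(3w)\rfloor$ disjoint blocks $B$ of $3w$ consecutive integers in $(k,2k]$, and let $J$ be the union of their middle thirds. Under hypothesis $\iota$, draw independent $t_B\sim\pi_\iota$. Set $t_l=t_B$ for $|l|\in B$ and $t_l=1$ outside the blocks. Let $\varphi$ be given by (4.1), and let
$$f=1+\lambda\sum_{j\in J}\xi_jt_j^{-1/2}(e_j+e_{-j}).$$
For small $c_0$, the pair $(f,\varphi)$ lies in $\mathcal E\times\mathcal N$ with probability at least $7/8-o(1)$. The number of blocks tends to infinity, so Chebyshev's inequality gives
$$\frac{\mathrm q^2(f)}{2\lambda^2|J|}\to\int t^{-1}\pi_\iota(dt)\qquad\text{in probability.}$$
Moreover $\lambda^2|J|\asymp k^{-2s}$. By Lemma A.2, and with the notation $\Pi$ introduced before it, it remains to show that the two mixtures $\mathbb E\Pi(\psi)$ have $L^1$-distance tending to zero.

**Removing the small entries.** Fix $U$ and $t$. For $j\in J$ write $t_j^{-1/2}\chi_j=P_j+Q_j$, where $P_j$ collects the terms with $|l|\wedge|m|\le w$. In such a term the modulus of the other index lies in the block of $j$. Hence $P_j$ does not depend on $t$. With $\epsilon^4=w^{1-2p}$ we have
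$$\|P_j\|_2^2\le Ck^{-2p},\qquad\|Q_j\|_2^2\le Ck^{-2p}\epsilon^4,\qquad\|P_j\|_\infty\le C,\qquad\|Q_j\|_\infty\le C\epsilon^4 .$$
Define
$$F=\lambda\sum_J\xi_j(P_j+Q_j),\qquad G=\lambda\sum_J\big(\xi_j'\epsilon P_j+\xi_j''\sqrt{\epsilon^{-2}-1}\,Q_j\big),$$
$$F_0=\lambda\sum_J\xi_jP_j,\qquad G_0=\lambda\sum_J\xi_j'\big(\epsilon P_j+\epsilon^{-1}Q_j\big).$$
Then $\psi=\Psi+F$. Each of the four functions has expected supremum norm at most $C\lambda k\to0$.

The sums $F+G$ and $F_0+G_0$ have the same law. Indeed, in both of them the coefficient vectors of $(P_j,Q_j)$ are independent, centred and Gaussian with covariance
$$\lambda^2\begin{pmatrix}1+\epsilon^2&1\\1&\epsilon^{-2}\end{pmatrix}.$$
Conditionally on $\xi$, apply Lemma A.5 to $\Psi+F$ and $G$ on the event $\|F\|_\infty\le1/4$. Apply it likewise to $\Psi+F_0$ and $G_0$. In both cases (5.1) gives
$$v\le Cn^2\lambda^4k^{1-4p}\epsilon^4\le Cn^2k^{-4s-4p-1}w^{1-2p}\to0 .$$
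By the triangle inequality, $\|\mathbb E_\xi\Pi(\Psi+F)-\mathbb E_\xi\Pi(\Psi+F_0)\|_1\to0$ uniformly in $U$ and $t$. We may thus replace $\psi$ by $\Psi+F_0$ under both hypotheses.

**Hiding the factors.** Now fix $U$ and $\xi$ with $\|F_0\|_\infty\le1/4$. This event does not involve $t$, and its probability tends to one. The function $\Psi+F_0$ depends on $t_B$ only through the summand
$$h=t_B\,\kappa^2\sum_{|l|\in B}|l|^{-2p}e_{ll},\qquad\|h\|_2^2\le Cwk^{-4p}.$$
The remaining terms form a density that is at least $1/2$. Change the law of $t_B$ from $\pi_0$ to $\pi_1$ for one block at a time. By Lemma A.4, the total change of the mixture is at most $3k\,(Cnwk^{-4p})^{M/2}$. This tends to zero by the choice of $M$. ∎

Together with Illustration 3.2, the two propositions give the second main result.

**Theorem 5.3 (Radius of testing and second elbow).** *Let $a_j=j^{-s}$ and $b_j=j^{-p}$ with $s,p>1/2$, and let $d\ge1/\kappa(p)$.*

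1. *The minimax radius of testing is $n^{-4s/(4s+4p+1)}$.*
2. *If $s\ge p-1/4$, then $r_{\rm qf}^2\asymp n^{-1}\vee n^{-8s/(4s+4p+1)}$.*
3. *If $s<p-1/4$, there is $\delta>0$ such that $n^{\delta-8s/(4s+4p+1)}\le r_{\rm qf}^2\le Cn^{-s/p}$ for large $n$.*

**Remark 5.4 (Number of measurements).** The test (1.4) uses only $Y$. With one measurement, $\mathrm q^2(f)$ is not identified. To see this, take $f=1+c_0t_1^{-1/2}(e_1+e_{-1})$ and $t_1\in\{1,2\}$ in (4.1), with phases for which both error densities lie in $\mathcal N$. The law of $Y$ is the same in both cases.

For $s\ge p$, Theorems 4.2 and 5.3 and Proposition 2.4 therefore determine the least number of measurements per unit that yields the known-error rate. It is one for testing uniformity, two for the quadratic functional and three for the density.

## A Appendix

### A.1 Auxiliary result for the upper bound

We use Theorem 1.1 of Batson, Spielman and Srivastava (2012) with their parameter equal to $4$. It states that for non-negative weights $\omega_{lm}$ on the edges of a graph with $N$ vertices, there are non-negative weights $\tilde\omega_{lm}$, at most $4(N-1)$ of them non-zero, such that
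$$\sum\omega_{lm}|z_l-z_m|^2\le\sum\tilde\omega_{lm}|z_l-z_m|^2\le9\sum\omega_{lm}|z_l-z_m|^2 \tag{A.1}$$
for all real vectors $z$. Separating real and imaginary parts extends this to complex $z$.

**Lemma A.1 (Local entropy).** *Let $0<\delta\le r$. A $\delta$-separated set of arrays $A(u',x')$ within distance $r$ of a given $A(u,x)$ has at most $(105\,r/\delta)^{50k}$ elements.*

*Proof of Lemma A.1.* An array does not change if $x_j'$ is multiplied by $e_j(\theta)$ and $u_l'$ by $e_l(-\theta)$. By Proposition 2.1 we may thus assume $|x'-x|\le\sqrt{27}\,r$ for every element. Cover this ball in $\mathbb C^k$ by at most $(105\,r/\delta)^{2k}$ balls of radius $\delta/10$.

Consider the elements whose $x'$ lies in one such ball, with centre $x''$. Replacing $x'$ by $x''$ moves an array by at most $\sqrt6\,\delta/10\le\delta/4$. The new arrays have mutual distances in $[\delta/2,3r]$. For two of them,
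$$\|A(u',x'')-A(u'',x'')\|^2=\sum_{\mathcal J}\omega_{lm}|z_l-z_m|^2,\qquad\omega_{lm}=|x''_{l-m}|^2/k,\quad z_l=u_l'\bar u_l'' .$$
By (A.1), the vectors $(\sqrt{\tilde\omega_{lm}}\,u_l'\bar u_m')$ lie in $\mathbb C^{24k}$ and have mutual distances in $[\delta/2,9r]$. A comparison of volumes shows that there are at most $(37\,r/\delta)^{48k}$ of them. ∎

### A.2 Auxiliary results for the lower bounds

For a real function $\psi$ with integral one, put $\Pi(\psi)=\psi^{\otimes n}$ if $\psi\ge0$ and $\Pi(\psi)=0$ otherwise.

**Lemma A.2 (Reduction scheme).** *For $\iota=0,1$, let $(f^\iota,\varphi^\iota)$ be random pairs that lie in $\Theta_\iota\subset\mathcal E\times\mathcal N$ with probability at least $1-\eta$. Then the maximal error probabilities of any test of $\Theta_0$ against $\Theta_1$ sum to at least*
$$\mathfrak e=1-2\eta-\|\mathbb E\Pi(\psi^0)-\mathbb E\Pi(\psi^1)\|_1 .$$
*If the values of a parameter on $\Theta_0$ and on $\Theta_1$ are at least $2\delta$ apart, its minimax squared risk is at least $\delta^2\mathfrak e/2$.*

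*Proof of Lemma A.2.* Let $\alpha_0,\alpha_1$ be the maximal error probabilities. The rejection region has mass at most $\alpha_0+\eta$ under $\mathbb E\Pi(\psi^0)$ and at least $1-\eta-\alpha_1$ under $\mathbb E\Pi(\psi^1)$. This gives the first claim. Given an estimator, accept $\Theta_0$ when it is at distance less than $\delta$ from some value of the parameter on $\Theta_0$. An error of this test forces a loss of at least $\delta$, which gives the second claim. ∎

**Lemma A.3 (Random error densities).** *For $p>1/2$ there is $\kappa\in(0,1/2]$ such that, for all $t_l\in[1,2]$, the function (4.1) satisfies $\sum_{l\ne0}|\varphi_l|^2\le1/4$ and $\mathbb P(\|\varphi-1\|_\infty\le1)\ge7/8$. On this event $\varphi\in\mathcal N$ whenever $d\ge1/\kappa$.*

*Proof of Lemma A.3.* We follow Salem and Zygmund (1954). The terms with $2^i\le|l|<2^{i+1}$ form a real trigonometric polynomial. By Bernstein's inequality for its derivative, its supremum norm is at most twice its maximal modulus on a grid of $C2^i$ points. By Hoeffding's lemma each value is sub-Gaussian with variance proxy $C\kappa^22^{i(1-2p)}$. Hence
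$$\mathbb E\|\varphi-1\|_\infty\le C\kappa\sum_{i\ge0}\sqrt{i+1}\;2^{i(1/2-p)},$$
with $C$ absolute. The series converges, so it remains to take $\kappa$ small and apply Markov's inequality. ∎

The next lemma is a form of the moment matching method of Lepski, Nemirovski and Spokoiny (1999). The last one is a form of the second moment method of Ingster (1993).

**Lemma A.4 (Matching moments).** *Let $\psi\ge1/2$ be a density. Let $h_0,h_1$ be random real functions with integral zero and $\|h_\iota\|_2^2\le\delta$. If $\mathbb Eh_0^{\otimes N}=\mathbb Eh_1^{\otimes N}$ for $N<M$ and $4en\delta\le M$, then*
$$\|\mathbb E(\psi+h_0)^{\otimes n}-\mathbb E(\psi+h_1)^{\otimes n}\|_1\le3\,(2en\delta/M)^{M/2}.$$

*Proof of Lemma A.4.* Expand the difference over the subsets of $\{1,\dots,n\}$ on which the factor $h_\iota$ is chosen. Since the $h_\iota$ have integral zero, different subsets give orthogonal terms in $L^2(1/\psi^{\otimes n})$. A subset of size $N$ contributes zero if $N<M$, and squared norm at most $4(2\delta)^N$ otherwise. By the Cauchy–Schwarz inequality, the squared $L^1$-norm is at most
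$$4\sum_{N\ge M}\binom nN(2\delta)^N\le4\sum_{N\ge M}(2en\delta/M)^N\le8\,(2en\delta/M)^M .\qquad∎$$

**Lemma A.5 (Gaussian perturbations).** *Let $\psi\ge1/2$ be a density. Let $G=\sum_i\xi_ig_i$ be a finite sum, where the $g_i$ are bounded, real, orthogonal and have integral zero. If $v=n^2\sum_i\|g_i\|_2^4\le1/8$, then*
$$\|\mathbb E\Pi(\psi+G)-\psi^{\otimes n}\|_1^2\le e^{4v}-1+2\,\mathbb P(\|G\|_\infty>1/2).$$

*Proof of Lemma A.5.* Let $G'=\sum_i\xi_i'g_i$, and let $\Omega,\Omega'$ be the events $\psi+G\ge0$ and $\psi+G'\ge0$. Put $Z=\int GG'/\psi=\xi^\top\Gamma\xi'$, where $\Gamma_{ij}=\int g_ig_j/\psi$. The squared $L^1$-norm is at most the squared norm in $L^2(1/\psi^{\otimes n})$, which equals
$$\mathbb E\big[\mathbb 1_{\Omega\cap\Omega'}(1+Z)^n\big]-1+2\,\mathbb P(\Omega^c).$$
On $\Omega\cap\Omega'$ we have $1+Z\ge0$. The expectation is therefore at most $\mathbb Ee^{nZ}=\det(\mathrm{Id}-n^2\Gamma^2)^{-1/2}$. Since $0\preceq\Gamma\preceq2\operatorname{diag}(\|g_i\|_2^2)$, we have $n^2\operatorname{tr}\Gamma^2\le4v\le1/2$. The claim follows from $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$. ∎
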